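\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HH}{\mathbf{H}}

\begin{document}

\title{On Testing Normality in Autoregression with Many Regressors: The Number of Residual Degrees of Freedom Required}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

An autoregression of fixed order $p\ge0$ is observed at $n$ dates, without gross errors. Its intercept is an unknown linear combination of regressors, whose number may be as large as $n-o(n)$. Normality of the innovations is tested against a fixed alternative that has a density bounded below on some interval, a non-zero cumulant of even order $\ell\ge4$, and $2\ell+1$ moments. The design is arbitrary if the autoregression coefficients are known, in particular in linear regression. Otherwise it satisfies a trace condition.

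Let $M$ be the residual projector, let $\kappa_r$ be the cumulants of the standardized alternative, and put $I_n=\sum_{r=3}^{\ell}\kappa_r^2\sum_{s,t}M_{st}^r/r!$. We prove that a uniformly consistent test exists if and only if $I_n\to\infty$. When $\max_tM_{tt}\to0$ and $I_n$ converges, we find the limiting maximin power. This rests on an expansion of the likelihood ratio of the whole residual vector, with no restriction on its dimension. For independent Gaussian regressors the boundary lies at $n^{1-1/k}$ residual degrees of freedom, where $k\ge3$ is the first order with $\kappa_k\neq0$. For $k=4$ and known coefficients, the symmetrized Pearson test has non-trivial power on this boundary.

\section{Introduction and statement of the problem}

Exact inference in regression and the efficiency of least squares in autoregression both depend on Gaussian innovations. The innovations are not observed, so their normality has to be judged from residuals. Each fitted parameter mixes the innovations a little more, and the residuals of a large model look normal even when the innovations are not. It is therefore natural to ask how large a model can be before normality can no longer be tested.

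Consider the model
\begin{equation}\label{model}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu_t+\theta\e_t,\qquad t=1,\dots,n.
\end{equation}
The $\e_t$ are independent with distribution function $G$, mean zero and variance one. The scale $\theta>0$ is unknown. The order $p\ge0$ is fixed, and $\bm\beta=(\beta_1,\dots,\beta_p)^T$ lies in a given compact subset of the stationarity region. The initial values $v_{1-p},\dots,v_0$ are observed and treated as constants. The vector $\bm\nu=(\nu_1,\dots,\nu_n)^T$ is an unknown element of a known subspace $\mathcal L_n\subset\R^n$, the span of the regressors, which we call the design. The number of residual degrees of freedom is
$$
d=d_n=n-\dim\mathcal L_n\ge1 .
$$
For $p=0$, \eqref{model} is the general linear regression model.

Our aim is to decide when the hypothesis
$$
H_\Phi\colon\ G=\Phi,
$$
with $\Phi$ the standard normal distribution function, can be tested against a fixed $G\ne\Phi$, and with what power. The \emph{level} of a test is its largest rejection probability under $H_\Phi$. Its \emph{guaranteed power} is its smallest rejection probability under $G$. Both extrema are taken over the nuisance parameters $\bm\beta,\bm\nu,\theta$ and the initial values. We call $H_\Phi$ \emph{testable against $G$} if some sequence of tests has level tending to $0$ and guaranteed power tending to $1$.

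Boldin and Petriev \cite{BP} constructed a Pearson type test for the case $\bm\nu=0$. A single unknown constant $\nu_t\equiv\nu$ already changes the limit law of their statistic. Boldin \cite{B1} removed this effect by symmetrization and found the local power of the resulting test in \cite{B2}. These papers also allow gross errors of intensity $\gamma n^{-1/2}$. We take $\gamma=0$ and pursue the question of the unknown mean to its end.

In regression with many parameters, Portnoy \cite{Po} and Mammen \cite{Ma} showed that the residual empirical process can be biased once $\dim\mathcal L_n$ is of order $\sqrt n$ or larger. Bai, Pan and Yin \cite{BPY} proved a central limit theorem for sums of functions of residuals in high dimension. Moment statistics adjusted for the design go back to Anscombe \cite{An}, where the sums of powers of the entries of the residual projector appear as normalizing constants; see also \cite{MP}. These works study particular statistics and do not say when \emph{every} test fails.

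That question calls for a central limit theorem in total variation for a $d$-dimensional projection of $(\e_1,\dots,\e_n)$. The closest result known to us is the entropy bound of Bubeck and Ganguly \cite{BG}. It is at least of order $d^2/n$, so it proves closeness to normality only for $d=o(\sqrt n)$. The true boundary for a random projection turns out to be $n^{2/3}$ or higher. On the boundary the residual law is not close to normal, and no finite Edgeworth expansion describes it.

We sum the leading terms of the Edgeworth series of all orders. Under Conditions (i) and (ii) below, this gives a Gaussian shift limit for the residual vector when the diagonal of the residual projector tends to zero and an explicit information $I_n$ converges. An entropy bound covers designs with large diagonal entries. We deduce a necessary and sufficient condition for testability and the limiting maximin power. The lower bounds need no further assumption. For unknown $\bm\beta$, the tests that attain them need Condition (iii) on the design.

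The results are stated in Section 2, the main ones being Theorems 2.1--2.3. The proofs are in Section 3.

\section{Main results}

\subsection{Stochastic expansion of the likelihood ratio of residuals}

Let $\kappa_r$ be the cumulants of $G$. We impose two conditions on the alternative.

\medskip\noindent\textbf{Condition (i).} $G$ has a density, and this density is bounded below by a positive constant on some interval.

\medskip\noindent\textbf{Condition (ii).} For some even $\ell\ge4$ we have $\E|\e_1|^{2\ell+1}<\infty$ and $\kappa_\ell\ne0$. We take the least such $\ell$.

\medskip
Every $G\ne\Phi$ with all moments finite satisfies (ii). Otherwise $\e_1-\e_2$ would have normal moments and so be normal, and Cram\'er's theorem would give $G=\Phi$. Some condition like (i) is needed. For discrete $G$, known $\bm\beta$ and $d\ge2$, the residual vector lies in a countable union of rays, and $H_\Phi$ can be tested without error.

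Let $M=(M_{st})$ be the orthogonal projector onto $\mathcal L_n^\perp$. Put
\begin{equation}\label{info}
\delta_n=\max_tM_{tt},\qquad A_r=\sum_{s,t=1}^nM_{st}^r,\qquad I_n=\sum_{r=3}^{\ell}\frac{\kappa_r^2A_r}{r!}.
\end{equation}
All $A_r$ are non-negative; see Section 3.1. Let $\bm\e=(\e_1,\dots,\e_n)^T$ and $\bm e=M\bm\e$, and let $Q_G$ be the law of $\bm e$. Define the Hermite polynomials by
$$
\exp(xz-az^2/2)=\sum_{r\ge0}H_r(x;a)z^r/r!,\qquad H_r(x)=H_r(x;1),
$$
and put
$$
S_r=\sum_{t=1}^nH_r(e_t;M_{tt}),\qquad \Lambda_n=\sum_{r=3}^\ell\frac{\kappa_rS_r}{r!}.
$$
We write $\TV(Q,Q')=\sup_E|Q(E)-Q'(E)|$.

\begin{Th}\label{T1}
Let Conditions (i) and (ii) hold, and let $\mathcal L_n$ be any sequence of designs.

(a) If $I_n$ is bounded, then $Q_G$ is contiguous to $Q_\Phi$. If $I_n\to\infty$, then $\TV(Q_G,Q_\Phi)\to1$.

(b) If $\delta_n\to0$ and $I_n\to I<\infty$, then under both $Q_\Phi$ and $Q_G$
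$$
\log\frac{dQ_G}{dQ_\Phi}=\Lambda_n-\frac I2+o_P(1).
$$
Moreover, $\Lambda_n$ converges in distribution to $N(0,I)$ under $Q_\Phi$ and to $N(I,I)$ under $Q_G$.
\end{Th}

Passing to subsequences on which $I_n$ converges in $[0,\infty]$, we obtain

\begin{Corollary}
If Conditions (i) and (ii) hold and $\delta_n\to0$, then
$$
\TV(Q_G,Q_\Phi)=2\Phi\bigl(\sqrt{I_n}/2\bigr)-1+o(1).
$$
\end{Corollary}

\subsection{Tests for $H_\Phi$}

Let $\hat{\bm e}$ be the vector of least squares residuals in \eqref{model}. If $\bm\beta$ is known, only $\bm\nu$ is fitted, and $\hat{\bm e}=\theta\bm e$. Put
$$
\hat\theta^2=\frac1d\sum_t\hat e_t^2,\qquad
\hat S_r=\sum_tH_r(\hat e_t/\hat\theta;M_{tt}),\qquad
\hat\Lambda_n=\sum_{r=3}^\ell\frac{\kappa_r\hat S_r}{r!},
$$
with $\hat S_r=0$ if $\hat\theta=0$.

\medskip\noindent\textbf{Condition (iii).} Either $\bm\beta$ is known, which includes the case $p=0$, or
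\begin{equation}\label{trace}
\sum_{j=1}^{n-1}j^{-2}\Bigl|\sum_{t=1}^{n-j}M_{t,t+j}\Bigr|=O(\sqrt d).
\end{equation}

Relation \eqref{trace} limits the bias of the least squares estimator of $\bm\beta$. Each inner sum is at most $\dim\mathcal L_n$ in modulus, so \eqref{trace} holds when $\dim\mathcal L_n=O(\sqrt n)$. It also holds in probability for any number of independent Gaussian regressors.

If $\bm\beta$ is known, the null distribution of $\hat S_r$ depends only on $M$. Fix $\alpha\in(0,1)$ and let $c_{n,r}$ be the null quantile of $|\hat S_r|$ of order $1-2^{2-r}\alpha$. Consider the test that rejects $H_\Phi$ when
\begin{equation}\label{omni}
|\hat S_r|>c_{n,r}\quad\text{for some } r\ge3 .
\end{equation}
This test does not depend on the alternative.

\begin{Th}\label{T2}
Under Conditions (i)--(iii), $H_\Phi$ is testable against $G$ if and only if $I_n\to\infty$. Necessity holds without (iii).

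If $\bm\beta$ is known, the test \eqref{omni} has level at most $\alpha$ for every $n$. Its guaranteed power tends to $1$ against every $G$ that satisfies (ii) and has $I_n\to\infty$.
\end{Th}

Since $\ell$ is even, $A_\ell\ge\sum_tM_{tt}^\ell\ge d^\ell/n^{\ell-1}$. So $d/n^{1-1/\ell}\to\infty$ implies $I_n\to\infty$ for every design. Particular designs need less. Suppose that $\mathcal L_n^\perp$ is spanned by $d$ balanced $\pm1$ contrasts on disjoint groups of $b$ dates. Then $A_3=0$ and $A_4=d/b^2$. For $\ell=4$ and known $\bm\beta$, the criterion becomes $d/b^2\to\infty$.

Put $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{Th}\label{T3}
Let Conditions (i) and (ii) hold, $\delta_n\to0$ and $I_n\to I<\infty$. Every sequence of tests of level at most $\alpha+o(1)$ has guaranteed power at most
$$
\Phi(\sqrt I-z_\alpha)+o(1).
$$
If $I>0$ and (iii) holds, the test that rejects for $\hat\Lambda_n>z_\alpha\sqrt{I_n}$ has level $\alpha+o(1)$ and attains this bound.
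\end{Th}

\subsection{Gaussian regressors and the symmetrized Pearson test}

Call the design \emph{Gaussian} if $\mathcal L_n$ is spanned by the constant vector and $n-1-d$ independent standard normal vectors that are independent of $\bm\e$. Level and power are then computed conditionally on the design, and their limits are limits in probability. Let $k\ge3$ be the least order with $\kappa_k\ne0$.

\begin{Th}\label{T4}
Let Conditions (i) and (ii) hold, let the design be Gaussian, and let $d/n^{1-1/k}\to\lambda\in[0,\infty]$. Whether or not $\bm\beta$ is known, $H_\Phi$ is testable against $G$ if and only if $\lambda=\infty$. For $\lambda<\infty$, the largest limiting guaranteed power at asymptotic level $\alpha$ is
$$
\Phi\Bigl(\frac{|\kappa_k|\,\lambda^{k/2}}{\sqrt{k!}}-z_\alpha\Bigr).
$$
\end{Th}

Thus the boundary is $n^{2/3}$ if $\kappa_3\ne0$, and $n^{3/4}$ if $\kappa_3=0\ne\kappa_4$. For symmetric $G$ we have $k=\ell$, so the Gaussian design needs as many degrees of freedom as any design covered by Theorem \ref{T2}.

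We now apply the statistic of \cite{B1} to standardized residuals. Take $0=x_0<x_1<\dots<x_m=\infty$ with $m\ge3$. Let $N_j$ be the number of $t$ for which $|\hat e_t|/\sqrt{M_{tt}}\in(x_{j-1},x_j]$, and let $p_j(\theta)=2[\Phi(x_j/\theta)-\Phi(x_{j-1}/\theta)]$. Let $\tilde\theta$ be a consistent root of $\sum_jN_jp_j'(\theta)/p_j(\theta)=0$, and put
$$
\hat\chi^2_n=\sum_{j=1}^m\frac{(N_j-np_j(\tilde\theta))^2}{np_j(\tilde\theta)} .
$$
For a standard normal $\xi$, let $h_r$ be the conditional expectation of $H_r(\xi)$ given the cell that contains $\theta|\xi|$. Put
$$
\mathcal E=\frac1{24}\min_c\E(h_4-ch_2)^2 .
$$
Then $\mathcal E\le1$, and $\mathcal E$ is arbitrarily close to $1$ for a suitably fine partition.

\begin{Th}\label{T5}
Let $\bm\beta$ be known, $\theta$ fixed, the design Gaussian, and $d/n^{3/4}\to\lambda\in(0,\infty)$. Under $H_\Phi$ the limit law of $\hat\chi_n^2$ is chi-square with $m-2$ degrees of freedom. If $G$ satisfies (i) and (ii) with $\kappa_3=0\ne\kappa_4$, the limit is non-central chi-square with $m-2$ degrees of freedom and non-centrality $\mathcal E\kappa_4^2\lambda^4/24>0$.
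\end{Th}

Here $\kappa_4^2\lambda^4/24$ is the limit of $I_n$. So the non-centrality is the fraction $\mathcal E$ of the information available to any test.

\section{Proofs}

Constants $C$ do not depend on $n$, the design or the nuisance parameters, except through bounds that are explicitly assumed. We write $\delta=\delta_n$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. The vector $Z$ is standard normal in $\R^d$.

\subsection{Tensor notation}

Write $M=UU^T$, where $U$ is an $n\times d$ matrix with orthonormal columns and with rows $u_t^T$. Then $u_s\cdot u_t=M_{st}$, and $\sum_tu_tu_t^T$ is the identity. We identify $\bm e$ with
$$
W=U^T\bm\e=\sum_t\e_tu_t,\qquad e_t=u_t\cdot W .
$$
So $Q_\Phi$ is the law of $Z$. The cumulant tensor of $W$ of order $r$ is $\kappa_rT_r$, where
$$
T_r=\sum_tu_t^{\otimes r},\qquad |T_r|^2=A_r .
$$

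The indices of a tensor are called its legs. A \emph{flattening} is the matrix obtained by dividing the legs into two non-empty groups. Contracting legs of $T$ with legs of $T'$ gives a tensor of norm at most $|T||T'|$. If some but not all legs of $T$ are used, $|T|$ may be replaced by the operator norm of the corresponding flattening.

Let $U_q$ be the matrix with rows $u_t^{\otimes q}$, so that $U_qU_q^T=(M_{st}^q)$. Then $\|U_q\|^2\le\delta^{q-1}$. This is clear for $q=1$. For $q\ge2$ it follows from the row sum bound $\sum_t|M_{st}|^q\le\delta^{q-2}M_{ss}$. The flattenings of $T_r$ are the matrices $U_q^TU_{r-q}$. Hence
\begin{equation}\label{flat}
\text{every flattening of $T_r$ has operator norm at most }\delta^{(r-2)/2}.
\end{equation}
Also, because $\ell$ is even and $\kappa_\ell\neq0$,
\begin{equation}\label{Ar}
A_r\le\delta^{r-2}d,\qquad \sum_tM_{tt}^\ell\le A_\ell\le CI_n,\qquad A_r\le\delta^{r-\ell}A_\ell\quad(r\ge\ell).
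\end{equation}

Define the symmetric Hermite tensors by $\langle u^{\otimes r},\HH_r(w)\rangle=H_r(u\cdot w;|u|^2)$. Then $S_r=S_r(W)$, where $S_r(w)=\langle T_r,\HH_r(w)\rangle$. The variables $\langle T,\HH_r(Z)\rangle$ of different orders are orthogonal. Their second moments are at most $r!|T|^2$, with equality for symmetric $T$. If $h$ is bounded and $g(x)=\E h(x+\sigma Z)$, differentiation of the normal density gives
\begin{equation}\label{ibp}
\langle T,\nabla^rg(x)\rangle=\sigma^{-r}\,\E\bigl[h(x+\sigma Z)\langle T,\HH_r(Z)\rangle\bigr].
\end{equation}

We also use the cumulant identity \cite{Ba}. If $\zeta$ is centred with cumulants $k_r$ and $\phi$ is a polynomial, then
\begin{equation}\label{cum}
\E\,\zeta\phi(\zeta)=\sum_{r\ge2}\frac{k_r}{(r-1)!}\,\E\,\phi^{(r-1)}(\zeta).
\end{equation}

\subsection{Passing to a law with a normal component}

We first replace $G$ by a smoother law with the same low moments. This device is borrowed from random matrix theory \cite{TV}.

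\begin{Lemma}\label{L1}
There are $\sigma\in(0,1)$ and a finitely supported variable $\eta$ such that the convolution $\tilde G$ of the law of $\eta$ with $N(0,\sigma^2)$ has the same moments as $G$ up to order $2\ell$.
\end{Lemma}

\begin{proof}
Put $m_j=\E H_j(\e_1;\sigma^2)$. For $\sigma=0$ the matrix $(m_{i+j})_{0\le i,j\le\ell}$ is positive definite, since $G$ has a density. It remains so for small $\sigma>0$. Numbers $m_0,\dots,m_{2\ell}$ with a positive definite Hankel matrix are the moments of a finitely supported law \cite{CF}. Let $\eta$ have this law. For an independent standard normal $\xi$ and $j\le2\ell$,
$$
\E(\eta+\sigma\xi)^j=\E H_j(\e_1+\sigma\xi;\sigma^2)=\E\e_1^j.\qedhere
$$
\end{proof}

For $x>0$, let $Q^x$ be the law of $W$ when the $\e_t$ are independent, with law $\tilde G$ if $M_{tt}\le x$ and law $G$ otherwise. The next proof combines Lindeberg's replacement method with the splitting used in \cite{BC}.

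\begin{Lemma}\label{L2}
Fix $K<\infty$. Then $\TV(Q_G,Q^x)\to0$ as $x\to0$, uniformly over all $n$ and all designs with $\sum_tM_{tt}^\ell\le K$.
\end{Lemma}

\begin{proof}
\emph{Splitting.} Take a real $\psi\in C_c^\infty(\R)$ with $\int\psi^2=1$, supported in the interval from (i). Let $\Omega$ be the law with density $\psi^2$, and let $\omega_t$ be independent variables with this law. For some $\pi\in(0,1)$,
$$
G=\pi\Omega+(1-\pi)G_1,\qquad \tilde G=\pi\Omega+(1-\pi)\tilde G_1 .
$$
The probability laws $G_1$ and $\tilde G_1$ have equal moments up to order $2\ell$ and finite absolute moments of order $2\ell+1$.

Fix $y\ge x$ and $a\in(0,1]$. Call $t$ heavy if $M_{tt}>y$, and light otherwise. There are at most $Ky^{-\ell}$ heavy indices. In both models add $a\omega_t$ to each heavy $\e_t$. This changes each law of $W$ by at most $Ky^{-\ell}\epsilon(a)$ in total variation. Here $\epsilon(a)\to0$ as $a\to0$, because $G$ has a density.

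For light $t$ take independent Bernoulli variables $b_t$ with mean $\pi$, the same in both models. Put $\e_t=\omega_t$ if $b_t=1$. If $b_t=0$, draw $\e_t$ from $G_1$ or $\tilde G_1$, as the model requires. Call $t$ active if it is heavy or $b_t=1$. Given $(b_t)$, in both models $W$ contains the independent summand
$$
V=\sum_{t\text{ active}}a_t\omega_tu_t,
$$
where $a_t=a$ for heavy $t$ and $a_t=1$ for light $t$.

\emph{The active indices cover all directions.} Put
$$
\Gamma=\sum_{t\text{ active}}u_tu_t^T,\qquad \Delta=\sum_{t\text{ light}}(b_t-\pi)u_tu_t^T .
$$
The smallest eigenvalue of $\Gamma$ is at least $\pi-\|\Delta\|$. The non-commutative Khintchine inequality \cite{LP} states that $\E\tr(\sum_t\pm B_t)^{2\ell}\le C_\ell\tr(\sum_tB_t^2)^\ell$ for symmetric matrices $B_t$ and independent random signs. After symmetrization it gives
$$
\E\tr\Delta^{2\ell}\le C\tr\Bigl(\sum_{t\text{ light}}M_{tt}u_tu_t^T\Bigr)^{\ell}\le C\sum_{t\text{ light}}M_{tt}^{\ell+1}\le CKy .
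$$
The second step is Jensen's inequality $\tr(U^TDU)^\ell\le\tr(U^TD^\ell U)$ for a non-negative diagonal $D$. So outside an event of probability at most $CKy$, the matrix $\Gamma$ is invertible and $\|\Gamma^{-1}\|\le2/\pi$. Fix $(b_t)$ outside this event.

\emph{Replacement.} For $u\in\R^d$ and active $t$, put $w_t=u_t^T\Gamma^{-1}u/a_t$. Then $\sum_ta_tw_tu_t=u$ and $|w|\le C|u|/a$. Let $\Psi(\bm y)=\prod_{t\text{ active}}\psi(y_t)$. For $|h|\le1$, $z\in\R^d$ and real $c$,
$$
f(c):=\E h(z+cu+V)=\int h\Bigl(z+\sum_ta_ty_tu_t\Bigr)\Psi^2(\bm y-cw)\,d\bm y .
$$
By Plancherel's theorem, $\int(\partial_w^j\Psi)^2=\E(\sum_tw_t\xi_t)^{2j}$, where the $\xi_t$ are independent with density proportional to $|\hat\psi|^2$. This density is symmetric and has all moments, so the last expectation is at most $C|w|^{2j}$. Leibniz's rule and the Cauchy--Schwarz inequality give
$$
\sup|f^{(2\ell+1)}|\le\int|\partial_w^{2\ell+1}(\Psi^2)|\le C(|u|/a)^{2\ell+1}.
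$$

Now replace $G_1$ by $\tilde G_1$, one index at a time, at the inactive $t$ with $M_{tt}\le x$. Apply Taylor's formula to $f$ with $u=u_t$. Since the moments agree up to order $2\ell$, each replacement changes $\E h(W)$ by at most $Ca^{-2\ell-1}M_{tt}^{\ell+1/2}$. Altogether,
$$
\TV(Q_G,Q^x)\le2Ky^{-\ell}\epsilon(a)+CKy+CKa^{-2\ell-1}\sqrt x .
$$
Let $x\to0$, then $a\to0$, then $y\to0$.
\end{proof}

\subsection{Contiguity}

The next lemma uses a Stein kernel of higher order, an idea due to Fathi \cite{Fa}.

\begin{Lemma}\label{L3}
For every design, the relative entropy of $Q_{\tilde G}$ with respect to $Q_\Phi$ is at most $CI_n$.
\end{Lemma}

\begin{proof}
Put $c=\sigma/\sqrt2$. Under $\tilde G$ we can write $W=\sum_t\zeta_tu_t+cZ$, where the $\zeta_t$ are independent copies of $\eta+c\xi$ with $\xi$ standard normal. Their density $g_0$ is a finite normal mixture. Their cumulants are $k_2=1-c^2$ and $k_r=\kappa_r$ for $3\le r\le2\ell$. By \eqref{cum}, the function
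$$
g_1(x)=xg_0(x)-\sum_{r=2}^{\ell-1}\frac{(-1)^{r-1}k_r}{(r-1)!}\,g_0^{(r-1)}(x)
$$
is orthogonal to the polynomials of degree at most $\ell-2$. We may therefore define $\tau$ by
$$
\tau(x)g_0(x)=\int_x^\infty\frac{(y-x)^{\ell-2}}{(\ell-2)!}g_1(y)\,dy=-\int_{-\infty}^x\frac{(y-x)^{\ell-2}}{(\ell-2)!}g_1(y)\,dy .
$$
The ratio $g_1/g_0$ grows at most polynomially. Normal tail bounds, applied to the first integral for $x\ge0$ and to the second for $x<0$, show that the same holds for $\tau$. For smooth $\phi$ with bounded derivatives, integration by parts gives
$$
\E\,\zeta_t\phi(\zeta_t)=\sum_{r=2}^{\ell}\E\bigl[a_{r,t}\,\phi^{(r-1)}(\zeta_t)\bigr],
$$
where $a_{r,t}=k_r/(r-1)!$ for $r<\ell$ and $a_{\ell,t}=\tau(\zeta_t)$.

Let $F\in C_c^\infty(\R^d;\R^d)$. Apply this identity to $u_t\cdot F(W)$ as a function of $\zeta_t$, and sum over $t$. The terms with $r=2$, together with $\E[cZ\cdot F(W)]$, add up to $\E\operatorname{div}F(W)$. In the other terms integrate by parts in $Z$. We obtain
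$$
\E[W\cdot F(W)-\operatorname{div}F(W)]=\E[\Xi\cdot F(W)],
$$
$$
\Xi=\sum_{r=3}^\ell c^{1-r}\sum_ta_{r,t}H_{r-1}(u_t\cdot Z;M_{tt})\,u_t .
$$
With $f=dQ_{\tilde G}/dQ_\Phi$, the left side equals $\E[\nabla\log f(W)\cdot F(W)]$. So $\nabla\log f(W)=\E(\Xi\mid W)$, and
$$
\E|\nabla\log f(W)|^2\le\E|\Xi|^2=\sum_{r=3}^\ell c^{2-2r}(r-1)!\sum_{s,t}\E(a_{r,s}a_{r,t})M_{st}^r\le CI_n .
$$
For $r=\ell$ we used $M_{st}^\ell\ge0$, $\E\tau(\zeta_1)^2<\infty$ and \eqref{Ar}. The Gaussian logarithmic Sobolev inequality \cite{Gr}, $\E\log f(W)\le\frac12\E|\nabla\log f(W)|^2$, completes the proof.
\end{proof}

\begin{proof}[Proof of contiguity in Theorem \ref{T1}(a)]
Let $I_n$ be bounded and $Q_\Phi(E_n)\to0$. Lemma \ref{L3} gives
$$
Q_{\tilde G}(E_n)\log\frac1{Q_\Phi(E_n)}\le CI_n+\log2,
$$
so $Q_{\tilde G}(E_n)\to0$. Fix $x>0$. By \eqref{Ar}, the product measures that define $Q^x$ and $Q_{\tilde G}$ differ in a bounded number of factors. Since $G\ll\tilde G$, their density ratios are uniformly integrable, and $Q^x(E_n)\to0$. Letting $x\to0$ in Lemma \ref{L2} gives $Q_G(E_n)\to0$.
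\end{proof}

\subsection{Summing the Edgeworth series}

The Wick product of polynomials in $Z$ is defined by bilinearity and the rule $\langle T,\HH_r\rangle\diamond\langle T',\HH_{r'}\rangle=\langle T\otimes T',\HH_{r+r'}\rangle$. The following lemma is a form of the contraction criterion of \cite{NP}.

\begin{Lemma}\label{L4}
Consider finitely many sequences of symmetric tensors $T$ of fixed orders $r\geq 3$. Suppose that their norms are bounded and that all their flattenings tend to zero in operator norm. Let $Y,Y_1,\dots,Y_j$ be linear combinations, with bounded coefficients, of the variables $\langle T,\HH_r(Z)\rangle$. Then their joint moments differ by $o(1)$ from those of a centred normal vector with the same covariances, and
\begin{align}
&\E\bigl(Y^{\diamond j}-H_j(Y;\E Y^2)\bigr)^2=o(1),\label{w1}\\
&\E(Y_1\diamond\dots\diamond Y_j)^2\le j!\prod_{i=1}^j\E Y_i^2+o(1).\label{w2}
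\end{align}
The errors are uniform in the coefficients.
\end{Lemma}

\begin{proof}
By Wick's formula, the expectation of a product of Wick products is a sum over pairings of all legs, in which no pair lies inside one Wick product. Each term is a complete contraction of the tensors.

Suppose that two tensors are joined, and that one of them also has a leg joined to a third. Contract all legs between the first two. By the flattening bound, the result has norm $o(1)$. Contracting the remaining tensors one at a time shows that the whole term is $o(1)$.

In the other terms the tensors are matched in pairs along all their legs. The sum of these terms is exactly the value of the same expression for jointly normal variables with the same covariances and their usual Wick products. For normal variables $Y^{\diamond j}=H_j(Y;\E Y^2)$, and the left side of \eqref{w2} is the permanent of the covariance matrix. All the assertions follow.
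\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(b)]
For fixed $x$ we have $Q^x=Q_{\tilde G}$ as soon as $\delta\le x$. So $\TV(Q_G,Q_{\tilde G})\to0$ by Lemma \ref{L2}, and it is enough to study $f_n=dQ_{\tilde G}/dQ_\Phi$. By \eqref{flat}, Lemma \ref{L4} applies to the tensors $\kappa_rT_r$, $3\le r\le\ell$. In particular, under $Q_\Phi$ the variable $\Lambda_n$ has variance $I_n$ and converges in distribution to $N(0,I)$.

Let $|h|\le1$ and $g(x)=\E h(x+\sigma Z)$. For $0\le\rho\le1$ put
$$
V_\rho=\rho\sum_t\eta_tu_t+\sqrt{(1-\rho^2)(1-\sigma^2)}\,Z,\qquad
\mathcal D_\rho=\sum_{r=3}^\ell\frac{\rho^r\kappa_r}{r!}\langle T_r,\nabla^r\rangle,
$$
where the $\eta_t$ are independent copies of $\eta$. Let $\dot{\mathcal D}_\rho$ be the derivative of $\mathcal D_\rho$ in $\rho$. Take $f=\langle T,\nabla^jg\rangle$ with $j\ge0$ fixed and $|T|$ bounded. For $0<\rho<1$,
$$
\frac d{d\rho}\E f(V_\rho)=\sum_t\E[\eta_t\,\partial_{u_t}f(V_\rho)]-\rho(1-\sigma^2)\,\E\langle T_2,\nabla^2f(V_\rho)\rangle .
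$$
Since $\eta$ is bounded, Taylor's formula shows that \eqref{cum} for $\eta$, cut off at $r=2\ell$, holds for smooth $\phi$ with error $O(\sup|\phi^{(2\ell)}|)$. Apply this to each $\eta_t$. The terms with $r=2$ cancel, and the derivative equals
$$
\sum_{r=3}^{2\ell}\frac{\rho^{r-1}\kappa_r}{(r-1)!}\E\langle T_r,\nabla^rf(V_\rho)\rangle+O\Bigl(\sum_t\sup|\partial_{u_t}^{2\ell+1}f|\Bigr).
$$
By \eqref{ibp} and \eqref{Ar}, the terms with $r>\ell$ are $O(\sqrt{A_r})=O(\sqrt\delta)$. The remainder is $O(\sum_tM_{tt}^{\ell+1/2})=O(\sqrt\delta)$. Thus, uniformly in $h$ and $\rho$,
\begin{equation}\label{ode}
\frac d{d\rho}\E f(V_\rho)=\E\,\dot{\mathcal D}_\rho f(V_\rho)+O(\sqrt\delta).
\end{equation}

Fix an integer $J$ and put
$$
F(\rho)=\sum_{j=0}^J\frac1{j!}\,\E\,(\mathcal D_1-\mathcal D_\rho)^jg(V_\rho).
$$
Then $F(1)=\int h\,dQ_{\tilde G}$. Convolution commutes with differentiation, so \eqref{ibp} with unit variance and $x=0$ gives
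$$
F(0)=\int h\sum_{j=0}^J\frac{\Lambda_n^{\diamond j}}{j!}\,dQ_\Phi .
$$
All our differential operators commute. By \eqref{ode}, the derivative of $F$ telescopes:
$$
F'(\rho)=\frac1{J!}\,\E\,\dot{\mathcal D}_\rho(\mathcal D_1-\mathcal D_\rho)^Jg(V_\rho)+o(1).
$$
By \eqref{ibp}, the function under the expectation is bounded by the $L^2$ norm of a Wick product of $J+1$ variables of the kind in Lemma \ref{L4}. Each factor has $L^2$ norm at most $C_0=\ell\sigma^{-\ell}\sup_n\sqrt{I_n}$. So \eqref{w2} gives
$$
|F'(\rho)|\le\epsilon_J+o(1),\qquad \epsilon_J=C_0^{J+1}\sqrt{(J+1)!}\,/J! .
$$
Integrate over $\rho$, take the supremum over $h$, and use \eqref{w1}:
$$
\limsup_{n\to\infty}\int\Bigl|f_n-\sum_{j=0}^J\frac{H_j(\Lambda_n;I_n)}{j!}\Bigr|\,dQ_\Phi\le\epsilon_J .
$$

Now $\epsilon_J\to0$ as $J\to\infty$. The series $\sum_jH_j(x;a)/j!$ converges to $e^{x-a/2}$ locally uniformly in $(x,a)$, and $\Lambda_n$ is tight. Hence $f_n-\exp(\Lambda_n-I/2)\to0$ in $Q_\Phi$-probability, which proves the expansion under $Q_\Phi$. The assertions under $Q_G$ follow from contiguity and Le Cam's third lemma \cite[Chapter 6]{vdV}.
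\end{proof}

\subsection{The statistics $S_r$ and $\hat S_r$}

In this subsection $r\ge3$ is fixed. The law $G$ is any standardized law with $2r$ finite moments, possibly $\Phi$, and $\kappa_q$ are its cumulants. We assume that
\begin{equation}\label{low}
\kappa_q^2A_q\le C\qquad\text{for }3\le q<r .
\end{equation}

\begin{Lemma}\label{L5}
(a) $\E S_r=\kappa_rA_r+O(\sqrt{A_r})$ and $\Var S_r=O(A_r)$.

(b) Let $X=\mu+N\bm\e$, where $\mu\in\R^d$ and the $d\times n$ matrix $N$ are non-random, $|\mu|\le1$ and $\|N\|\le C/\sqrt d$. Then
$$
\E\bigl(X\cdot\nabla S_r(W)\bigr)^2\le C\sqrt\delta\,(1+A_r).
$$
\end{Lemma}

\begin{proof}
We express moments as sums, over partitions of the legs, of products of cumulant tensors. The generating function of the $\HH_q(W)$ is $\exp(x\cdot W-|x|^2/2)$. The term $-|x|^2/2$ removes exactly those partitions in which a block consists of two legs of the same Hermite tensor. Since $\E W=0$, no leg of a Hermite tensor forms a block by itself.

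(a) The mean $\E S_r$ is a sum over partitions of $r$ legs into blocks of size at least $3$. The partition with one block gives $\kappa_rA_r$. By \eqref{low}, the others give $O(|T_r|)$.

For the variance there are $r$ left legs and $r$ right legs. Call a block crossing if it meets both sides, and inner otherwise. Only partitions with a crossing block contribute, so inner blocks have sizes between $3$ and $r-1$. Contracting them with the copy of $T_r$ on their side leaves two tensors of norm $O(|T_r|)$. The crossing blocks join these two tensors through a tensor product of flattenings. By \eqref{flat}, this product has bounded operator norm. So each term is $O(A_r)$.

(b) We have $X\cdot\nabla S_r(W)=r\langle T_r,X\otimes\HH_{r-1}(W)\rangle$. In the second moment each side again has $r$ legs. One of them belongs to $X$, and we call it marked.

Inner blocks without a marked leg have bounded norm by \eqref{low}. An inner block of size $q$ with a marked leg is $\mu$ if $q=1$. If $q\ge2$ it is $\kappa_qNU_{q-1}$, of norm at most $C\delta^{(q-2)/2}$, because $|N|\le\sqrt d\,\|N\|\le C$. So after the inner blocks are contracted, each side has norm $O(|T_r|)$.

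A crossing block of size $q$ is obtained from $\kappa_q$ times the unit diagonal tensor on $\R^n$ by applying $N$ to marked legs and $U^T$ to the others. The flattenings of the diagonal tensor have norm $1$. Hence a crossing block has bounded operator norm, and this norm is $O(d^{-1/2})$ if the block contains a marked leg.

Consider the block that contains the left marked leg.
\begin{itemize}
\item If it is inner and of size less than $r$, the left side has norm $O(\sqrt\delta)$ by \eqref{flat}.
\item If it is inner and of size $r$, the left side is $O(\sqrt\delta\,|T_r|)$.
\item If it is crossing, we gain a factor $d^{-1/2}$, and $d^{-1/2}|T_r|\le\sqrt\delta$ by the first bound in \eqref{Ar}.
\end{itemize}
In each case the term is at most $C\sqrt\delta\,(1+|T_r|)|T_r|$.
\end{proof}

\begin{Lemma}\label{L6}
If (iii) holds and $d\to\infty$, then, uniformly in the nuisance parameters,
$$
\hat S_r-S_r=O_P\bigl(\delta^{1/4}\sqrt{1+A_r}\,\bigr).
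$$
\end{Lemma}

\begin{proof}
By rescaling we may take $\theta=1$. We first show that
\begin{equation}\label{pert}
U^T\hat{\bm e}/\hat\theta=W+\sum_{i=0}^p\xi_iX_i,\qquad \xi_i=O_P(1),
\end{equation}
where $X_0=W/\sqrt d$, each $X_i$ has the form in Lemma \ref{L5}(b), and $\E|X_i|^2=1$. For known $\bm\beta$ only $X_0$ is needed, and \eqref{pert} follows from $\Var|W|^2\le Cd$.

Let $\bm\beta$ be unknown, and let $L$ be the $n\times n$ lag matrix. For $\bm c\in\R^p$, the vector with entries $\sum_jc_jv_{t-j}$ equals a non-random vector plus $B\bm\e$. Here $B=\sum_{i\ge1}b_iL^i$ and
$$
\sum_{i\ge1}b_iz^i=\frac{c_1z+\dots+c_pz^p}{1-\beta_1z-\dots-\beta_pz^p}.
$$
Uniformly in $\bm\beta$ we have $\sum_ib_i^2\ge|\bm c|^2/C$ and $|b_i|\le C|\bm c|\varrho^i$ for some $\varrho<1$. For $i\ge j$, the matrices $L^i(L^j)^T$ and $L^{i-j}$ differ in at most $j$ entries. Therefore \eqref{trace} gives
$$
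\tr(MB)=O(|\bm c|\sqrt d),\qquad \tr(MBB^T)=d\sum_ib_i^2+O(|\bm c|^2\sqrt d).
$$

Let $X(\bm c)$ be the image of this combination of lags under $U^T$. For large $d$ we have $\E|X(\bm c)|^2\ge\tr(MBB^T)\ge d|\bm c|^2/C$. Choose a basis $\bm c_1,\dots,\bm c_p$ that is orthonormal for the quadratic form $\E|X(\bm c)|^2$. Then $|\bm c_i|\le C/\sqrt d$. So $X_i=X(\bm c_i)=\mu_i+N_i\bm\e$ with $|\mu_i|\le1$ and $\|N_i\|\le C/\sqrt d$.

For $0\le i,j\le p$,
$$
\Var(X_i\cdot X_j)\le C\bigl(|N_i^T\mu_j|^2+|N_j^T\mu_i|^2+|N_i^TN_j|^2\bigr)\le C/d .
$$
The bound on $\tr(MB)$ gives $\E(X_0\cdot X_i)=O(d^{-1/2})$ for $i\ge1$. So the Gram matrix of $X_0,\dots,X_p$ is the identity plus $O_P(d^{-1/2})$. The vector $U^T\hat{\bm e}$ is $W=\sqrt d\,X_0$ minus its projection onto the span of $X_1,\dots,X_p$. The coefficients of this projection are $O_P(1)$, and $\hat\theta=1+O_P(d^{-1/2})$. This proves \eqref{pert}.

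Now substitute \eqref{pert} into $S_r(\cdot)$ and use $H_r(x+y;a)=\sum_q\binom rqy^qH_{r-q}(x;a)$. The term with $q=1$ is $\sum_i\xi_iX_i\cdot\nabla S_r(W)$. By Lemma \ref{L5}(b) it has the stated order.

For $q\ge2$, note that $\E(u_t\cdot X_i)^2\le M_{tt}$. By Rosenthal's inequality, the $L^r$ norm of an affine form in $\bm\e$ is at most a constant times its $L^2$ norm. H\"older's inequality then gives
$$
\sum_t\E\bigl[|u_t\cdot X_i|^q\,|H_{r-q}(u_t\cdot W;M_{tt})|\bigr]\le C\delta^{(r-2)/2}\sum_t\E(u_t\cdot X_i)^2\le C\sqrt\delta .
$$
So the terms with $q\ge2$ are $O_P(\sqrt\delta)$.
\end{proof}

\subsection{Proofs of Theorems \ref{T2} and \ref{T3}}

\emph{The case $I_n\to\infty$.} Here $d\to\infty$ by \eqref{Ar}. Every subsequence has a further subsequence on which each $\kappa_r^2A_r$, $3\le r\le\ell$, converges in $[0,\infty]$. Let $r$ be the least order with an infinite limit. Then \eqref{low} holds, and Lemma \ref{L5}(a) shows that $|S_r|/\sqrt{1+A_r}\to\infty$ in probability under $G$. Under $\Phi$ this ratio is tight for every fixed order. This completes the proof of Theorem \ref{T1}(a).

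Under (iii), Lemma \ref{L6} gives the same two statements for $\hat S_r$, uniformly in the nuisance parameters. So
$$
\max_{3\le r\le\ell}|\hat S_r|/\sqrt{1+A_r}
$$
is uniformly tight under $H_\Phi$ and tends uniformly to infinity in probability under $G$. Comparing it with a sufficiently slowly increasing threshold proves testability.

For known $\bm\beta$, the level of \eqref{omni} is at most $\sum_{r\ge3}2^{2-r}\alpha=\alpha$. Tightness gives $c_{n,r}=O(\sqrt{1+A_r})$ for each $r$, so the guaranteed power tends to $1$.

\medskip
\emph{Lower bounds.} Fix $\bm\beta$, $\theta=1$ and the initial values. The data are then equivalent to $\bm\nu+\bm\e$. Let $\bm\nu$ be an isotropic centred normal vector in $\mathcal L_n$ with scale $R$, independent of $\bm\e$. For fixed $n$ and $R\to\infty$, the total variation distance between the laws of $\bm\nu+\bm\e$ and $\bm\nu+M\bm\e$ tends to zero, under both $G$ and $\Phi$. To see this, condition on $\bm\e$: the two normal laws then differ by a fixed shift within $\mathcal L_n$.

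Given a test $\phi$ of level $\alpha_n$ and guaranteed power $\pi_n$, put $\bar\phi(\bm e)=\E[\phi(\bm\nu+\bm e)\mid\bm e]$. For large $R$,
$$
\int\bar\phi\,dQ_\Phi\le\alpha_n+1/n,\qquad \int\bar\phi\,dQ_G\ge\pi_n-1/n .
$$
If $I_n$ is bounded along a subsequence, contiguity excludes $\alpha_n\to0$ together with $\pi_n\to1$. This proves necessity in Theorem \ref{T2}.

In the setting of Theorem \ref{T3}, the log likelihood ratio has the limit laws $N(-I/2,I)$ and $N(I/2,I)$ by Theorem \ref{T1}(b). The Neyman--Pearson lemma gives $\pi_n\le\Phi(\sqrt I-z_\alpha)+o(1)$.

\medskip
\emph{Attainment.} If $\delta\to0$ and $I>0$, then $d\to\infty$ by \eqref{Ar}. For $3\le r\le\ell$, condition \eqref{low} holds under both laws, and $A_r$ is bounded whenever $\kappa_r\ne0$. Lemma \ref{L6} gives $\hat\Lambda_n-\Lambda_n=o_P(1)$ under both laws, uniformly in the nuisance parameters. The limit laws of $\Lambda_n$ in Theorem \ref{T1}(b) give the stated level and power. \qed

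\subsection{Proofs of Theorems \ref{T4} and \ref{T5}}

For a Gaussian design, $M$ is a uniformly distributed projector of rank $d$ in the hyperplane orthogonal to the constants. Hence $M_{11}$ is $1-1/n$ times a beta variable with parameters $d/2$ and $(n-1-d)/2$. (The beta variable equals $1$ if $d=n-1$.) In particular,
$$
\E M_{11}^r=(d/n)^r\bigl(1+O(1/d)\bigr).
$$
By rotation invariance, $M_{12}=-M_{11}/(n-1)+\zeta$. Given $M_{11}$, the variable $\zeta$ is a coordinate of a vector that is uniform on a sphere of radius at most $\sqrt{M_{11}}$ in a subspace of dimension $n-2$. So $\zeta$ is conditionally symmetric, and $\E(|\zeta|^r\mid M_{11})\le C(M_{11}/n)^{r/2}$. It follows that
\begin{equation}\label{off}
|\E M_{12}^r|\le C(d/n^2)^2\qquad\text{for each fixed } r\ge3 .
\end{equation}

Below we verify the hypotheses of the earlier results in probability. This is enough, since every subsequence has a further subsequence along which they hold almost surely.

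\begin{proof}[Proof of Theorem \ref{T4}]
A function on $SO(n-1)$ whose gradient has Euclidean norm at most $b$ has variance at most $Cb^2/n$ under Haar measure \cite[Chapter 5]{Me}. An infinitesimal rotation $K$ changes $M$ by $KM-MK$. It therefore changes a smooth function $F(M)$ by at most $2\|\nabla F\|\sqrt d\,|K|$. For $F=A_r$ we have $\|\nabla F\|=r\|U_{r-1}\|^2\le r$. For $F=\tr(ML^j)$ we have $\|\nabla F\|\le1$. So both variances are $O(d/n)$.

Also $|\E\tr(ML^j)|\le d/(n-1)$ for $j\ge1$. Hence the left side of \eqref{trace} is $O_P(\sqrt{d/n})=o_P(\sqrt d)$. By \eqref{off},
$$
A_r=\frac{d^r}{n^{r-1}}\bigl(1+O(1/d)\bigr)+O_P(\sqrt{d/n}) .
$$
If $\lambda=\infty$, then $A_k\to\infty$. If $\lambda<\infty$, then $A_k\to\lambda^k$ and $A_r\to0$ for $r>k$, while $\E\delta^{k+1}\le n\E M_{11}^{k+1}\to0$. In both cases $I_n\to\kappa_k^2\lambda^k/k!$ in probability. Now apply Theorems \ref{T2} and \ref{T3}. For $\lambda=0$ the bound equals $\alpha$, and the test that rejects with probability $\alpha$ attains it.
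\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Put $\bar u_t=u_t/|u_t|$, $R_{st}=\bar u_s\cdot\bar u_t$ and $\xi_t=\bar u_t\cdot W$. Exponential concentration of the beta law and a union bound give $\max_t|nM_{tt}/d-1|\to0$ in probability. Together with \eqref{off}, this allows us to assume that, for each fixed $q\ge1$,
\begin{equation}\label{R}
\frac1{n^2}\sum_{s,t}R_{st}^2\le\frac Cd,\qquad \frac1n\sum_{s\ne t}R_{st}^4\to0,\qquad \|(R_{st}^q)\|\le\frac{Cn}d .
\end{equation}
Indeed, the middle expression is $O_P(n/d^2)$, and the last bound follows from $\|U_q\|^2\le\delta^{q-1}$.

Assume $H_\Phi$, so that each $\xi_t$ is standard normal. Let $\bm p=(p_j(\theta))$, $\bm N=(N_j)$ and $D=\operatorname{diag}(\bm p)$. The cell indicators are even functions of $\xi_t$, so they have no Hermite term of order one. By \eqref{R},
$$
|\bm N/n-\bm p|^2=O_P(1/d)=o_P(n^{-1/2}).
$$
By the implicit function theorem, the vector with entries $(N_j/n-p_j(\tilde\theta))/p_j(\tilde\theta)^{1/2}$ is a smooth function of $\bm N/n$ near $\bm p$. It vanishes at $\bm p$, and its derivative there is $\Pi D^{-1/2}$, where $\Pi$ projects onto the orthogonal complement of $D^{-1/2}\bm p'(\theta)$. Let $\bm 1(x)$ be the vector of cell indicators of $\theta|x|$. Taylor's formula gives
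\begin{equation}\label{chi}
\hat\chi_n^2=|Y_n|^2+o_P(1),\qquad Y_n=\frac1{\sqrt n}\sum_t\bm f(\xi_t),\qquad \bm f=\Pi D^{-1/2}(\bm 1-\bm p),
\end{equation}
provided that $Y_n$ is tight, which we show next.

The function $\bm f$ is even and centred. It is orthogonal to $H_2$, because $\E[\bm 1(\xi)H_2(\xi)]=\theta\bm p'(\theta)$. So its Hermite expansion contains only even orders $q\ge4$. Its covariance matrix is a projector of rank $m-2$.

The part of $Y_n$ of order $q$ is a fixed vector times $\langle n^{-1/2}\sum_t\bar u_t^{\otimes q},\HH_q(W)\rangle$. By \eqref{R}, this tensor has norm tending to $1$, and its flattenings are $O(\sqrt n/d)=o(1)$. The parts of order above $q$ have total second moment at most $n^{-1}\sum_{s,t}R_{st}^4$ times that of the corresponding tail of $\bm f$. So they are uniformly small for large $q$.

Lemma \ref{L4} now shows that $(Y_n,\Lambda_n)$ is asymptotically normal, and the limiting covariance of $Y_n$ is that of $\bm f(\xi)$. This proves the assertion under $H_\Phi$. Moreover,
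$$
\E(Y_n\Lambda_n)=\frac{\kappa_4}{24\sqrt n}\sum_{s,t}M_{ss}^2R_{st}^4\;\E[\bm f(\xi)H_4(\xi)]\longrightarrow\frac{\kappa_4\lambda^2}{24}\,\E[\bm f(\xi)H_4(\xi)].
$$
Under $G$, relation \eqref{chi} persists by contiguity. By Theorem \ref{T1}(b) and Le Cam's third lemma, the limit of $Y_n$ is shifted by the last vector. Since $|\E[\bm f(\xi)H_4(\xi)]|^2=24\,\mathcal E$, the non-centrality is $\mathcal E\kappa_4^2\lambda^4/24$.

Finally, suppose that $\mathcal E=0$. Then some polynomial $H_4-cH_2$ has zero normal mean on each of $m\ge3$ disjoint intervals of $(0,\infty)$. It therefore has three positive roots, which is impossible for an even quartic.
\end{proof}

\end{document}
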